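# Learning Multi-Index Models in Polynomial Time via Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field Langevin algorithm (MFLA) learns multi-index models from a number of samples nearly linear in an effective dimension $d_{\rm eff}$. The known proof goes through a log-Sobolev inequality and costs $\exp(\tilde O(d_{\rm eff}))$ neurons and iterations. We prove a guarantee with polynomial width and polynomially many iterations, under the same mild assumption on the inputs and with arbitrary labels. A two-layer network trained by MFLA competes with any multi-index polynomial of degree $s$ from $\tilde O(d_{\rm eff}^{s-1})$ samples, after linear preconditioning if the inputs are anisotropic. On isotropic inputs this is a factor $d$ below the kernel rate, and for $s=2$ it is optimal up to logarithms. The proof does not require the dynamics to mix. We replace the log-Sobolev inequality by a gradient domination inequality with a dimension-free constant, derived from a translation symmetry of the network and an uncertainty principle. We also show that the Ricci curvature condition previously proposed for polynomial time convergence only reaches targets that the linearized network already fits.

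## 1 Introduction

A multi-index model is a function of a few linear projections of a high-dimensional input. These models are a standard test of whether training learns features. On isotropic inputs in $\mathbb R^d$, methods with fixed features need order $d^s$ samples for links of degree $s$ [GMMM21, KMS20], although the model has only $O(d)$ parameters. Most proofs that gradient descent does better track a few summary statistics along the trajectory, which requires Gaussian or similarly symmetric inputs.

The *mean-field Langevin algorithm* (MFLA) is noisy gradient descent with weight decay on a two-layer network, and it can be analyzed without such symmetry. Mousavi-Hosseini, Wu and Erdogdu [MWE25] proved that it learns any Lipschitz multi-index model on subGaussian inputs from $\tilde O(d_{\rm eff})$ samples. Their work leaves two problems open.

- **Exponential compute.** Convergence is proved through a log-Sobolev inequality (LSI), with a constant exponential in the inverse temperature. Learning requires an inverse temperature of order $d_{\rm eff}$, so the bounds on width and iterations are exponential in $d_{\rm eff}$.
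- **The reach of curvature.** On a positively curved weight space they obtain a polynomial LSI constant for teachers with well-spread neurons. They ask whether this approach can reach multi-index models.

### 1.1 Our Contributions

Our main question is the following.

> *Can MFLA beat kernel methods with polynomial compute, for general input distributions?*

We show that it can (Theorem 3 and Corollary 4). For fixed degree $s\ge2$ and fixed accuracy, it suffices to use

$$\tilde O(d_{\rm eff}^{s-1})\ \text{samples},\qquad \tilde O(d_{\rm eff}^{s-2})\ \text{neurons},\qquad \tilde O(d\,d_{\rm eff}^{2s-3})\ \text{iterations}.$$

All weights are trained together from a random initialization, with constant step size and temperature. The guarantee is agnostic.

Our network differs from that of [MWE25] in three ways. The output is multiplied by a scale $\alpha$. The output weights of each pair of hidden units are trained on a circle instead of being frozen. For a general smooth activation, a small shared noise is added to the bias; for a sinusoidal activation this is not needed.

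The main step is Theorem 1. It says that every law on the weights with bounded free energy and small Fisher information has small excess risk, however far it is from equilibrium.

We then turn to the second problem.

> *Could the same guarantee follow from the curvature condition?*

It could not. Under that condition, the linearized network approximates the teacher (Proposition 5). On the sphere this rules out a linear sample size already for quadratic links.

### 1.2 Related Works

**Mean-field Langevin dynamics.** Convergence under a uniform LSI is due to [NWS22, Chi22]. It gives exponential-time learning guarantees for parities [SWON23, NOSW24] and multi-index models [MWE25]. Recent work studies local convergence [WC26] and statistical properties of the minimizer [SWLS26]. A large output scale was used in [CCGZ20] to obtain kernel-type guarantees. Monotonicity of relative entropy has been used in place of mixing to prove generalization bounds [HWV+25] and convergence results for deep networks [TGH+26].

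**Beating the kernel rate.** For Gaussian single-index models, online SGD needs about $d^{s-1}$ samples, where $s$ is the information exponent [BGJ21, BS26]. Algorithms designed for Gaussian inputs can need fewer [DLB25].

The closest result for general inputs is by Bai and Lee [BL20], who also obtain the exponent $s-1$. They multiply each neuron's displacement from initialization by a random sign and add a higher-order penalty, which couples the network to its quadratic Taylor model. Further regularizers [NBL22] and a frozen, whitened feature layer [CBL+20] extend that approach, the latter to the exponent $\lceil s/2\rceil$. We use ordinary weight decay and do not couple the network to a Taylor model. To our knowledge, no polynomial-time guarantee below the kernel rate was known for MFLA on general inputs.

**Stationarity without mixing.** Langevin Monte Carlo reaches small Fisher information in polynomial time on any smooth potential [BCE+22], and we reuse that argument. Drawing algorithmic conclusions from such local stationarity is the theme of [LMR+24]. Lemma 8 is an elementary form of the uncertainty principle of [Fef83]; see [HN05] for its use with Witten Laplacians. The use of a symmetry to limit confinement is in the spirit of [MW66].

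**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Relative entropy is $\mathcal H(\nu|\pi)$, and relative Fisher information is $\mathcal I(\nu|\pi)=\int\|\nabla\ln\frac{d\nu}{d\pi}\|^2d\nu$. Constants $c,C>0$ may change between lines. They depend only on the fixed parameters $s,k,K,B,\delta$ introduced below. The symbol $\tilde O$ also hides logarithms.

## 2 Preliminaries: Langevin Training at Finite Width

**The network.** There are $2m$ hidden units with weights $\omega_j\in\mathbb R^d$. They form $m$ neurons

$$w_b=(\omega_{2b-1},\omega_{2b},v_b)\in\mathcal W:=\mathbb R^{2d}\times(\mathbb R/2\pi\mathbb Z).$$

With $W=(w_1,\dots,w_m)$, $a_{2b-1}=\cos v_b$ and $a_{2b}=\sin v_b$, the output is

$$\hat y(x,\zeta;W)=\frac{\alpha}{m}\sum_{j=1}^{2m}a_j\,\phi(\langle\omega_j,x\rangle+\zeta). \tag{2.1}$$

The scalar $\zeta$ is shared by all units. It is either zero or a small noise independent of the data.

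Given samples $(x^{(i)},y^{(i)})_{i\le n}$, let $\hat{\mathbb E}$ denote the average over the samples and over $\zeta$. For a loss $\ell$, define

$$\hat J_0(W)=\hat{\mathbb E}\,\ell(\hat y,y),\qquad \hat J_\lambda(W)=\hat J_0(W)+\frac{\lambda}{2m}\sum_j\|\omega_j\|^2 .$$

The population risk is $J_0(W)=\mathbb E_{x,y,\zeta}\,\ell(\hat y,y)$. We use the same symbols for the risks of a function $f(x)$. For a convex loss, the deterministic predictor $\mathbb E_\zeta\hat y$ has risk at most $J_0(W)$.

**The algorithm.** Put $\sigma^2=1/(\lambda\beta)$. Let $\gamma$ be the law on $\mathcal W^m$ with independent $\omega_j\sim\mathcal N(0,\sigma^2I)$ and uniform angles $v_b$. MFLA starts from $W^0\sim\gamma$ and iterates

$$W^{l+1}=W^l-m\eta\nabla\hat J_\lambda(W^l)+\sqrt{2\eta/\beta}\;\xi^l, \tag{2.2}$$

where the $\xi^l$ are independent standard Gaussian vectors.

**Free energy.** Let $V=m\beta\hat J_\lambda$ and $\pi\propto e^{-V}$. The free energy of a law $\nu$ on $\mathcal W^m$ is

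$$\mathcal F(\nu)=\mathbb E_\nu\hat J_0+\frac{\mathcal H(\nu|\gamma)}{m\beta}=\mathcal F(\pi)+\frac{\mathcal H(\nu|\pi)}{m\beta}.$$

An LSI for $\pi$ states that, for all $\nu$,

$$\mathcal F(\nu)\le\mathcal F(\pi)+\frac{C_{\rm LSI}}2\cdot\frac{\mathcal I(\nu|\pi)}{m\beta}. \tag{2.3}$$

## 3 Learning Multi-Index Models without a Log-Sobolev Inequality

Fix a degree $s\ge2$, a constant $K\ge1$ and an accuracy $\varepsilon\in(0,1/2]$.

**Assumption 1.** The loss is nonnegative and $C^2$ in its first argument, with $|\ell'|\le1$ and $0\le\ell''\le1$. The activation is $C^{s+1}$, with $|\phi^{(q)}|\le K$ for $0\le q\le s+1$ and $|\phi^{(q)}(0)|\ge1/K$ for $1\le q\le s$. In addition, one of the following holds:

- (a) $\phi''=-\phi$ and $\zeta=0$;
- (b) $\zeta$ has the Laplace density $(2\varepsilon)^{-1}e^{-|\zeta|/\varepsilon}$.

The logistic and pseudo-Huber losses qualify. Case (a) includes $\phi(t)=\cos(t+\pi/4)$. Case (b) includes $\tanh$ and a smoothly capped softplus, after a generic shift of the argument.

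The optimization results hold for every training set that satisfies three bounds.

**Assumption 2.** For some $1\le\kappa\le D$, we have $\hat{\mathbb E}\|x\|^2\le KD$, $\|\hat{\mathbb E}xx^\top\|\le K\kappa$ and $\hat{\mathbb E}\ell(0,y)\le K$.

Call $u\in\mathbb R^d$ *admissible* if

$$\|u\|\le K,\qquad\hat{\mathbb E}\langle u,x\rangle^{2s}\le K,\qquad\max_i\langle u,x^{(i)}\rangle^2\le K\kappa .$$

Let $\mathcal P_s$ consist of all finite sums $\sum_tc_t\langle u_t,x\rangle^{q_t}$ with admissible $u_t$, degrees $1\le q_t\le s$, and $\sum_t|c_t|\le K$. The number of directions is unrestricted. We choose

$$\beta=\frac D\kappa,\qquad\lambda=\frac{\kappa}{\varepsilon^2},\qquad\alpha=\kappa D^{s/2-1}\varepsilon^{-3s/2-1},\qquad m\ge\frac{\alpha^2}{\varepsilon}. \tag{3.1}$$

**Theorem 1 (Gradient domination).** *Suppose Assumptions 1 and 2 hold, and use the parameters (3.1). Every law $\nu$ on $\mathcal W^m$ with $\mathcal F(\nu)\le B$ satisfies*

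$$\mathbb E_\nu\hat J_0\le\inf_{f\in\mathcal P_s}\hat J_0(f)+C\varepsilon+C\,\frac{\mathcal I(\nu|\pi)}{m\beta},$$

*where $C$ depends only on $s$, $K$ and $B$.*

Compared with (2.3), the benchmark is the best function in $\mathcal P_s$ instead of the Gibbs measure. In return, the constant is independent of $\alpha$, $\beta$, $m$ and $d$.

The idea of the proof is as follows. Fix an admissible $u$ and write $z=\langle u,x\rangle$. Moving all hidden units by $tu$ is the same as shifting $\zeta$ by $tz$. Together with convexity of the loss, this bounds the average second derivative of $V$ along $u$ over individual units, and the bound does not grow with $\alpha$. A typical unit therefore fluctuates along $u$ over a length of order $D^{-1/2}$.

Over that length, $V$ is close to a polynomial whose $q$-th coefficient is about $\alpha\beta$ times the correlation of the residual with $z^q$. A nearly stationary unit cannot spread over a range on which $V$ varies greatly. Hence this correlation is at most of order $D^{q/2}/(\alpha\beta)$, which (3.1) makes small for all $q\le s$.

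### 3.1 Sample Size, Width and Number of Iterations

Theorem 1 gives the following optimization guarantee.

**Theorem 2.** *In the setting of Theorem 1, run MFLA with*

$$\eta\le\frac{c\,\varepsilon}{\alpha^4\kappa^2d},\qquad N=\Big\lceil\frac{\beta}{\varepsilon\eta}\Big\rceil .$$

*The law of each iterate $W^0,\dots,W^N$ has free energy at most $C$. If $l$ is uniform on $\{0,\dots,N-1\}$, then*

$$\mathbb E\,\hat J_0(W^l)\le\inf_{f\in\mathcal P_s}\hat J_0(f)+C\varepsilon .$$

Neither $\eta$ nor $N$ depends on the width. In case (b), each gradient involves a one-dimensional integral over $\zeta$. A quadrature rule of polynomial size suffices (Appendix A.3).

We now adopt the statistical setting of [MWE25]. Let $k$ be fixed, and let $U\in\mathbb R^{k\times d}$ have orthogonal rows of norm $k^{-1/2}$. Put

$$\Sigma=\mathbb E xx^\top,\qquad r_x=\|\Sigma^{1/2}U^\top\|_{\rm F},\qquad d_{\rm eff}=\operatorname{tr}(\Sigma)/r_x^2 .$$

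**Assumption 3.** The samples are i.i.d. The variables $\|x\|/\sqrt{\operatorname{tr}\Sigma}$ and $\|Ux\|/r_x$ have subGaussian norm at most $K$, and $\mathbb E\ell(0,y)\le K$.

No relation between $x$ and $y$ is assumed. Our main result is the following.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and fix $\delta\in(0,1)$. Let $g:\mathbb R^k\to\mathbb R$ be a polynomial of degree at most $s$ with coefficients bounded by $K$. Run MFLA as in Theorem 2 on the inputs $\tilde x=(x/r_x,1)$, with*

$$\kappa=\|\Sigma\|/r_x^2+\ln^2n,\qquad D=d_{\rm eff}+\ln^2n .$$

*If $n\ge\kappa D^{s-1}\varepsilon^{-3s-4}$, then with probability at least $1-\delta$ over the sample,*

$$\mathbb E\,J_0(W^l)\le\mathbb E\,\ell\big(g(Ux/r_x),y\big)+C\varepsilon. \tag{3.2}$$

*One may take $m=\lceil\kappa^2D^{s-2}\varepsilon^{-3s-3}\rceil$ and $N\le Cd\,\kappa^5D^{2s-3}\varepsilon^{-6s-6}$.*

The algorithm uses neither $U$ nor $g$. For isotropic inputs and fixed $\varepsilon$, the result compares with earlier ones as follows.

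| Work | Method | Samples | Compute |
|---|---|---|---|
| [GMMM21] | fixed kernel | $d^s$ | polynomial |
| [BL20] | sign-randomized network | $d^{s-1}$ | polynomial |
| [MWE25] | MFLA | $d$ | $\exp(\tilde O(d))$ |
| **Theorem 3** | MFLA | $d^{s-1}$ | polynomial |

*Table 1: Dimension dependence for links of degree $s\ge2$, up to logarithms.*

**Remark.** Theorem 3 also covers any fixed continuous link $g_0$ of polynomial growth. Hermite functions span a dense subspace of $C_0(\mathbb R^k)$. So for any $\varepsilon_0,c>0$ there is a polynomial $g$ with $|g-g_0|\le\varepsilon_0e^{c\|\cdot\|^2}$. For small $c$, Assumption 3 gives $\mathbb E|g-g_0|(Ux/r_x)\le2\varepsilon_0$. The polynomial does not depend on $d$, so MFLA reaches any fixed accuracy in time polynomial in $d$ and $d_{\rm eff}$.

### 3.2 Preconditioning and Lifting the Inputs

The factor $\|\Sigma\|/r_x^2$ is large when the top of the spectrum is unrelated to the target. Since Theorem 2 uses only moment bounds, a label-free preprocessing step removes it. For a feature map $\Phi$, put

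$$\bar\Phi=(I+\mathbb E\Phi\Phi^\top)^{-1/2}\Phi .$$

Any matrix within constant factors of $I+\mathbb E\Phi\Phi^\top$ in the semidefinite order works equally well.

**Corollary 4.** *In the setting of Theorem 3, fix $\varepsilon$. MFLA attains (3.2) in time polynomial in $d$ and $d_{\rm eff}$ in each of the following cases.*

1. *It is run on $\bar\Phi$ for $\Phi=\tilde x$, with $n=\tilde O(d_{\rm eff}^{s-1})$, $m=\tilde O(d_{\rm eff}^{s-2})$ and $N=\tilde O(d\,d_{\rm eff}^{2s-3})$.*
2. *It is run on $\bar\Phi$ for $\Phi=\tilde x^{\otimes\lceil s/2\rceil}$, with the parameters for degree two and $n=\tilde O(d_{\rm eff}^{\lceil s/2\rceil})$.*

The lifting in the second part follows the idea of [CBL+20].

**Remark.** For $s=2$, MFLA has both polynomial compute and the sample size $\tilde O(d_{\rm eff})$. For $s\ge3$, no algorithm is expected to have both, by a reduction of the kind in [DLS13, BM16].

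To see this, split the coordinates into $s$ equal blocks, and let $x$ have one random entry $\pm\sqrt{d/s}$ in each block. Then $\Sigma=I$, and a planted $s$-XOR constraint is a product of $s$ linear forms in $x$ that satisfy Assumption 3. A learner with guarantee (3.2) would distinguish noisy planted instances from random ones by validation. This is conjectured to require $d^{s/2-o(1)}$ samples in polynomial time; see [SOKB24]. Under that conjecture, the exponent in the second part of Corollary 4 is optimal for even $s$.

## 4 The Curvature Condition in the Riemannian Setting

The polynomial-time theorem of [MWE25, Section 4] concerns predictors $\hat y(x;\mu)=\int\Psi(x;w)\,d\mu(w)$. The weights lie on a compact connected manifold with Ricci curvature at least $\varrho d$ and uniform measure $\tau$. Let

$$H=\sup_{w,\ \|e\|=1}\mathbb E\,\big|\nabla_w^2\Psi(x;w)[e,e]\big|,$$

where the expectation may be over the empirical or the population distribution. For a 1-Lipschitz loss, that theorem requires a teacher $\bar\mu$ with

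$$\mathcal H(\bar\mu|\tau)\le\bar\Delta,\qquad 2H\bar\Delta\le\varepsilon\varrho d. \tag{4.1}$$

Its sample size grows linearly with $\bar\Delta$. The open question is whether multi-index models allow $\bar\Delta\asymp d_{\rm eff}$.

**Proposition 5.** *Under (4.1), there is a vector field $X$ with $\int\|X\|^2d\tau\le2\bar\Delta/(\varrho d)$ such that the linearized network*

$$f_X(x)=\int\big(\Psi(x;w)+\langle\nabla_w\Psi(x;w),X(w)\rangle\big)\,d\tau(w)$$

*satisfies $\mathbb E|f_X(x)-\hat y(x;\bar\mu)|\le\varepsilon/2$.*

*Suppose further that $x$ is uniform on $\{\pm1\}^d$, that $\mathbb E\int\Psi^2d\tau\le K$, and that $\mathbb E\int\|\nabla_w\Psi\|^2d\tau\le K\varrho d$. If every parity of degree $s$ is within $1/4$ in $L^1$ of some teacher satisfying (4.1), then $\bar\Delta\ge cd^s$ for large $d$.*

These normalizations hold in the example of [MWE25], a Lipschitz ridge activation on the sphere. There, the curvature condition cannot give $\bar\Delta\asymp d_{\rm eff}$ for any $s\ge2$, and it cannot give the rate of Theorem 3.

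## 5 Conclusion

MFLA beats the kernel rate in polynomial time, on general inputs and with arbitrary labels. Approximate stationarity is enough for this, so no bound on the LSI constant is needed. Several questions remain.

- Our exponent depends on the degree of the link. For Gaussian inputs, one would hope to replace it by the smaller leap or generative exponent.
- For $s\ge3$, we do not know how MFLA trades samples for time between Theorem 3 and the exponential-time result of [MWE25].
- We use a smooth activation and trainable output weights, and we bound the risk of a random iterate. ReLU, a frozen second layer and the last iterate are not covered. Nor do we claim convergence to the minimizer of the free energy.

## A Proofs of Section 3

After some preliminary bounds, the argument has three parts.

1. Section A.2 shows that nearly stationary laws have small empirical risk.
2. Section A.3 shows that MFLA produces such laws in polynomial time.
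3. Section A.4 passes from empirical to population risk.

Throughout, write

$$r=\ell'(\hat y,y),\qquad p_j=\langle\omega_j,x\rangle+\zeta,\qquad h=\sqrt{\varepsilon^3/D}.$$

The choices (3.1) give

$$\sigma^{-2}=\frac{\kappa\beta}{\varepsilon^2}=\frac{\varepsilon}{h^2},\qquad h^{-s}=\varepsilon\alpha\beta,\qquad h\le\varepsilon,\qquad\beta h^2\le1,\qquad\frac{\alpha^2}m\le\varepsilon,\qquad\alpha\ge\frac1\varepsilon. \tag{A.1}$$

### A.1 Preliminary Bounds

**Lemma 6.** *We have $\|\nabla\hat J_0\|\le C\alpha\sqrt{\kappa/m}$, $\|\nabla^2V\|\le L:=C\alpha^2\kappa\beta$, and $\mathcal F(\gamma)\le C$.*

**Proof.** For a constant vector field $e=(\dot\omega_j,\dot v_b)$, put $Q(x)=\sum_j\langle\dot\omega_j,x\rangle^2+\sum_b\dot v_b^2$. Assumption 2 gives $\hat{\mathbb E}Q\le K\kappa\|e\|^2$. Differentiating (2.1) and using Cauchy–Schwarz,

$$(\partial_e\hat y)^2\le C\alpha^2Q/m,\qquad|\partial_e^2\hat y|\le C\alpha Q/m .$$

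The first claim follows from $|\ell'|\le1$. For the second, use

$$\partial_e^2V=m\beta\,\hat{\mathbb E}\big[\ell''(\partial_e\hat y)^2+r\,\partial_e^2\hat y\big]+\sigma^{-2}\sum_j\|\dot\omega_j\|^2 \tag{A.2}$$

and $\sigma^{-2}\le\alpha^2\kappa\beta$.

Under $\gamma$, the $m$ neurons are independent, and their outputs are centered because the angles are uniform. Hence $\mathbb E_\gamma\hat y^2\le C\alpha^2/m\le C$, and $\mathcal F(\gamma)=\mathbb E_\gamma\hat J_0\le K+C$. ∎

**Lemma 7.** *Let $\mathcal F(\nu)\le B$ and $W\sim\nu$. There is a coupling $\omega_j=\omega_j^0+\Delta_j$ in which the $\omega_j^0$ are i.i.d. $\mathcal N(0,\sigma^2I)$ and*

$$\frac1m\sum_j\mathbb E\|\Delta_j\|^2\le\frac{2B\varepsilon^2}{\kappa}.$$

*Consequently, for $\|u\|\le K$,*

$$\frac1m\sum_j\mathbb E_\nu\big[\hat{\mathbb E}p_j^2+\langle\omega_j,u\rangle^2\big]\le C\varepsilon^2. \tag{A.3}$$

**Proof.** Since the loss is nonnegative, $\mathcal H(\nu|\gamma)\le Bm\beta$. The same bound holds for the marginal law of $(\omega_j)_j$. Talagrand's inequality [Tal96] states that $W_2^2(\mu,\mathcal N(0,\sigma^2I))\le2\sigma^2\mathcal H(\mu|\mathcal N(0,\sigma^2I))$. It gives the coupling, because $\beta\sigma^2=\varepsilon^2/\kappa$.

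Next, $\mathbb E\zeta^2\le2\varepsilon^2$, so Assumption 2 gives

$$\mathbb E\big[\hat{\mathbb E}p_j^2+\langle\omega_j,u\rangle^2\big]\le C\big(\sigma^2D+\kappa\,\mathbb E\|\Delta_j\|^2+\varepsilon^2\big).$$

Sum over $j$ and use $\sigma^2D=\varepsilon^2$. ∎

### A.2 Gradient Domination

Let $\nu$ have finite second moment and finite $\mathcal I(\nu|\pi)$. Write its Lebesgue density as $\psi^2$. For a constant vector field $e$, define

$$\mathcal I_e=\int(2\partial_e\psi+\psi\,\partial_eV)^2 .$$

If $e_1,e_2,\dots$ are orthogonal and have norm at most $K$, then $\sum_j\mathcal I_{e_j}\le K^2\mathcal I(\nu|\pi)$.

The next lemma limits the mass that $\nu$ can place near steep parts of $V$.

**Lemma 8 (Uncertainty principle).** *We have*

$$4\int(\partial_e\psi)^2+\mathbb E_\nu(\partial_eV)^2=\mathcal I_e+2\,\mathbb E_\nu\partial_e^2V. \tag{A.4}$$

*Let $\theta\in(0,1]$, and let $A$ be a measurable set. Suppose that for each $W\in A$, the inequality $|\partial_eV(W+te)|\ge1/h$ holds on a set of $t\in[0,h]$ of measure at least $\theta h$. Then*

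$$\nu(A)\le\frac{2h^2}{\theta}\big(\mathcal I_e+2\,\mathbb E_\nu\partial_e^2V\big).$$

**Proof.** Since $\nabla V$ is Lipschitz, $\psi\nabla V\in L^2$, and hence $\nabla\psi\in L^2$. Expand the square in $\mathcal I_e$. The cross term is

$$2\int\partial_e(\psi^2)\,\partial_eV=-2\,\mathbb E_\nu\partial_e^2V,$$

which proves (A.4).

For almost every $W$, the function $t\mapsto\psi(W+te)$ is absolutely continuous. Thus, for $t\in[0,h]$,

$$\psi(W)^2\le2\psi(W+te)^2+2h\int_0^h(\partial_e\psi)^2(W+t'e)\,dt' .$$

For $W\in A$, average this over the set of $t$ in the hypothesis. On that set, $\psi^2\le h^2(\partial_eV)^2\psi^2$. Therefore

$$\psi(W)^2\le\frac{2h}{\theta}\int_0^h\big[(\partial_eV)^2\psi^2+(\partial_e\psi)^2\big](W+te)\,dt .$$

Integrate over $W\in A$, and enlarge the domain on the right to $\mathcal W^m$. Translation invariance of Lebesgue measure and (A.4) give the claim. ∎

A single unit can have a second derivative of order $\alpha\beta$. The following bounds show that the factor $\alpha$ disappears from the sum over units.

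**Lemma 9 (Sum rules).** *Let $u$ be admissible. Let $e_j$ be the vector field equal to $u$ in the block $\omega_j$ and zero elsewhere. At every $W$,*

$$\sum_{b=1}^m\partial_{v_b}^2V\le m\beta\big(C\varepsilon-\hat{\mathbb E}[r\hat y]\big), \tag{A.5}$$

$$\sum_{j=1}^{2m}\partial_{e_j}^2V\le Cm\sigma^{-2}\big(1+\hat J_0(W)\big). \tag{A.6}$$

**Proof.** We have $\sum_b\partial_{v_b}^2\hat y=-\hat y$ and $\sum_b(\partial_{v_b}\hat y)^2\le C\alpha^2/m\le C\varepsilon$. Substituting into (A.2) gives (A.5).

Put $z=\langle u,x\rangle$. Then

$$\sum_j\partial_{e_j}^2\hat y=z^2\,\partial_\zeta^2\hat y,\qquad\sum_j(\partial_{e_j}\hat y)^2\le C\varepsilon z^2 .$$

By (A.2),

$$\sum_j\partial_{e_j}^2V\le m\beta\,\hat{\mathbb E}\big[z^2\,r\,\partial_\zeta^2\hat y\big]+Cm\beta+Cm\sigma^{-2}. \tag{A.7}$$

In case (a), $\partial_\zeta^2\hat y=-\hat y$. Convexity and nonnegativity of the loss give

$$r\,\partial_\zeta^2\hat y=-r\hat y\le\ell(0,y)-\ell(\hat y,y)\le\ell(0,y).$$

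In case (b), fix a sample and put $F(\zeta)=\ell(\hat y(x,\zeta;W),y)\ge0$. Convexity gives $r\,\partial_\zeta^2\hat y\le F''$. Integrating by parts twice against the Laplace density,

$$\mathbb E_\zeta F''=\varepsilon^{-2}\big(\mathbb E_\zeta F-F(0)\big)\le\varepsilon^{-2}\,\mathbb E_\zeta F .$$

On every sample, $z^2\le K\kappa$. So in both cases, the first term on the right of (A.7) is at most $Cm\beta\kappa\varepsilon^{-2}(1+\hat J_0)$. Since $\beta\kappa\varepsilon^{-2}=\sigma^{-2}$, this proves (A.6). ∎

**Proof of Theorem 1.** We may assume that $\mathcal I(\nu|\pi)$ is finite. The second moment of $\nu$ is finite by Lemma 7. Set

$$R=\varepsilon+\frac{\mathcal I(\nu|\pi)}{m\beta}.$$

*Step 1: correlation of the residual with the network.* The left side of (A.4) is nonnegative. Sum that identity over the angle directions and apply (A.5). This gives

$$\mathbb E_\nu\hat{\mathbb E}[r\hat y]\le CR. \tag{A.8}$$

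*Step 2: the force on one unit is nearly a polynomial.* Fix an admissible $u$, with $z$ and $e_j$ as in Lemma 9. Let $r_t$ be the residual at $W+te_j$. Then

$$\partial_{e_j}V(W+te_j)=\alpha\beta a_j\,\hat{\mathbb E}\big[r_t\,\phi'(p_j+tz)\,z\big]+\sigma^{-2}\big(\langle\omega_j,u\rangle+t\|u\|^2\big).$$

Define $M_{jq}=a_j\hat{\mathbb E}[r\,\phi^{(q)}(p_j)z^q]$ and

$$P_j(t)=\alpha\beta\sum_{q=1}^sM_{jq}\frac{t^{q-1}}{(q-1)!}+\sigma^{-2}\big(\langle\omega_j,u\rangle+t\|u\|^2\big).$$

We have $|r_t-r|\le K\alpha|tz|/m$. The remainder in the Taylor expansion of $\phi'$ to degree $s-1$ is at most $K|tz|^s$. Admissibility and (A.1) therefore give, for $t\in[0,h]$,

$$\big|\partial_{e_j}V(W+te_j)-P_j(t)\big|\le C\alpha\beta\Big(\frac{\alpha h}m+h^s\Big)\le C\Big(\varepsilon\beta h+\frac1\varepsilon\Big)\le\frac{C_1}h, \tag{A.9}$$

where $C_1$ depends only on $s$ and $K$.

*Step 3: this polynomial is small for most units.* Let $\|\cdot\|_\infty$ denote the supremum on $[0,h]$, and put

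$$A_j=\big\{W:\|P_j\|_\infty\ge2(C_1+1)/h\big\}.$$

Markov's polynomial inequality states that $\|P'\|_\infty\le(2s^2/h)\|P\|_\infty$ for every polynomial $P$ of degree at most $s$. Hence $|P_j|\ge\|P_j\|_\infty/2$ on a subinterval of length $h/(4s^2)$. For $W\in A_j$, (A.9) gives $|\partial_{e_j}V(W+te_j)|\ge1/h$ on that subinterval.

Apply Lemma 8 with $\theta=1/(4s^2)$ and sum over $j$. By (A.6), $\mathbb E_\nu\hat J_0\le B$ and (A.1),

$$\frac1m\sum_j\nu(A_j)\le Ch^2\Big(\frac{\mathcal I(\nu|\pi)}m+\sigma^{-2}\Big)\le CR. \tag{A.10}$$

*Step 4: correlation of the residual with $z^q$.* Fix $1\le q\le s$. Outside $A_j$, repeated use of Markov's polynomial inequality gives

$$|P_j^{(q-1)}(0)|\le Ch^{-q}\le Ch^{-s}=C\varepsilon\alpha\beta .$$

Since $s\ge2$, we also have $\sigma^{-2}\le h^{-s}=\varepsilon\alpha\beta$. The definition of $P_j$ then yields

$$|M_{jq}|\le C\varepsilon\big(1+|\langle\omega_j,u\rangle|\big)\qquad\text{outside }A_j .$$

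On $A_j$ we use the trivial bound $|M_{jq}|\le C$. Together with (A.3) and (A.10), this gives

$$\frac1m\sum_j\mathbb E_\nu|M_{jq}|\le CR .$$

Next, $\phi^{(q)}$ is $K$-Lipschitz, so Cauchy–Schwarz gives

$$\big|M_{jq}-a_j\phi^{(q)}(0)\,\hat{\mathbb E}[rz^q]\big|\le K\,\hat{\mathbb E}\big[|p_j||z|^q\big]\le C\big(\hat{\mathbb E}p_j^2\big)^{1/2}.$$

We have $|\phi^{(q)}(0)|\ge1/K$. Also $\sum_j|a_j|\ge m$, because $|\cos v|+|\sin v|\ge1$. Summing over $j$ and using (A.3) again,

$$\mathbb E_\nu\big|\hat{\mathbb E}[rz^q]\big|\le CR. \tag{A.11}$$

*Step 5: convexity.* For every $f\in\mathcal P_s$ and every $W$,

$$\hat J_0(W)-\hat J_0(f)\le\hat{\mathbb E}[r\hat y]-\hat{\mathbb E}[rf].$$

Take expectations under $\nu$. Bound the first term by (A.8), and apply (A.11) to each term of $f$. The result is at most $CR$. ∎

### A.3 Convergence Analysis

**Proof of Theorem 2.** We follow the interpolation argument of [VW19, BCE+22]. Put $\bar\eta=\eta/\beta$ and $T=N\bar\eta$, so that $1/\varepsilon\le T\le2/\varepsilon$. For $t\in[l\bar\eta,(l+1)\bar\eta]$, let

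$$W_t=W^l-(t-l\bar\eta)\nabla V(W^l)+\sqrt2\,(\mathsf B_t-\mathsf B_{l\bar\eta}),$$

where $\mathsf B$ is a Brownian motion. This process agrees with (2.2) at the grid times. Let $\nu_t$ be its law and $\mathcal I_t=\mathcal I(\nu_t|\pi)$. Let $Y_t=W_t-W^l$, computed before reducing the angles modulo $2\pi$.

Between grid times, $\nu_t$ is a Gaussian convolution with finite second moment, so $\mathcal I_t$ is finite. It solves

$$\partial_t\nu_t=\nabla\cdot\Big(\nu_t\Big[\nabla\ln\frac{\nu_t}\pi+\mathbb E\big[\nabla V(W^l)-\nabla V(W_t)\mid W_t\big]\Big]\Big).$$

Integration by parts, Young's inequality and Lemma 6 give

$$m\beta\,\frac d{dt}\mathcal F(\nu_t)\le-\frac34\mathcal I_t+L^2\,\mathbb E\|Y_t\|^2. \tag{A.12}$$

The dimension of $\mathcal W^m$ is at most $3md$. The step size condition gives $L\bar\eta\le Cc$ and $L^2md\,\bar\eta\le Cc\,\varepsilon m\beta$, where $c$ is the constant in Theorem 2. Choose $c$ so that $L\bar\eta\le1/2$. Since $\|\nabla V(W^l)\|\le\|\nabla V(W_t)\|+L\|Y_t\|$,

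$$\|Y_t\|\le2\bar\eta\|\nabla V(W_t)\|+2\sqrt2\,\|\mathsf B_t-\mathsf B_{l\bar\eta}\| .$$

Summing (A.4) over an orthonormal basis gives $\mathbb E\|\nabla V(W_t)\|^2\le\mathcal I_t+6mdL$. For small enough $c$, it follows that

$$L^2\,\mathbb E\|Y_t\|^2\le\tfrac14\mathcal I_t+\varepsilon m\beta. \tag{A.13}$$

Substitute this into (A.12) and integrate. For $t\le T$,

$$\mathcal F(\nu_t)+\frac1{2m\beta}\int_0^t\mathcal I_{t'}\,dt'\le\mathcal F(\gamma)+\varepsilon T\le C .$$

This proves the bound on the free energy. Since $\mathcal F\ge0$, it also gives $T^{-1}\int_0^T\mathcal I_t\,dt\le C\varepsilon m\beta$. Averaging Theorem 1 over $t$ yields

$$\frac1T\int_0^T\mathbb E\hat J_0(W_t)\,dt\le\inf_{f\in\mathcal P_s}\hat J_0(f)+C\varepsilon .$$

Finally, replace $W_t$ by the preceding iterate. By Lemma 6 and (A.13), this changes the left side by at most

$$C\alpha\sqrt{\frac\kappa m}\cdot\frac{\sqrt{\varepsilon m\beta}}L\le\frac C\alpha\le C\varepsilon .\qquad∎$$

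**Remark.** Suppose $\nabla V(W^l)$ is evaluated with an error of norm at most $\sqrt{\varepsilon m\beta}$. This changes only the constants in (A.12) and (A.13) and adds $C\varepsilon m\beta$ to their right sides, so the theorem still holds. The integrand over $\zeta$ in case (b) is bounded and Lipschitz with polynomial constants. A grid of polynomial size therefore achieves this accuracy.

### A.4 Generalization Analysis

We use the contraction inequality with an offset [MZ03, Lemma 5]. Let $\epsilon_i$ be independent uniform signs. If $|F_i(\vartheta)-F_i(\vartheta')|\le|G_i(\vartheta)-G_i(\vartheta')|$ for all $i,\vartheta,\vartheta'$, then for any function $\Lambda$,

$$\mathbb E\sup_\vartheta\Big\{\sum_i\epsilon_iF_i(\vartheta)-\Lambda(\vartheta)\Big\}\le\mathbb E\sup_\vartheta\Big\{\sum_i\epsilon_iG_i(\vartheta)-\Lambda(\vartheta)\Big\}. \tag{A.14}$$

Let $\bar\ell(\hat y,y)=\ell(\hat y,y)-\ell(0,y)$. Write $\mathrm{Gap}(W)$ for the population mean of $\bar\ell$ minus its empirical mean, and define $\mathrm{Gap}(f)$ in the same way.

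**Lemma 10.** *Suppose $\mathbb E\|x\|^2\le KD$ and $n\ge\alpha^2\beta/\varepsilon^2$. With probability at least $1-\delta$ over the sample, every $\nu$ with $\mathcal F(\nu)\le B$ satisfies $\mathbb E_\nu\mathrm{Gap}\le C\varepsilon$.*

**Proof.** Allow arbitrary output weights $a\in[-1,1]^{2m}$ in (2.1). For fixed $\omega^0=(\omega_j^0)_j$, put

$$Z(\omega^0)=\sup_{a,\Delta}\Big\{\mathrm{Gap}(a,\omega^0+\Delta)-\frac{\kappa}{\varepsilon m}\sum_j\|\Delta_j\|^2\Big\}.$$

Taking $a=0$ and $\Delta=0$ shows that $Z\ge0$.

Move the expectation over $\zeta$ outside the supremum, symmetrize, and remove the 1-Lipschitz loss by (A.14). The supremum then separates over the units:

$$\mathbb EZ\le\frac1m\sum_j\mathbb E\sup_{\Delta\in\mathbb R^d}\Big\{|S_j(\Delta)|-\frac\kappa\varepsilon\|\Delta\|^2\Big\},$$

where

$$S_j(\Delta)=\frac{2\alpha}n\sum_i\epsilon_i\,\phi\big(\langle\omega_j^0+\Delta,x^{(i)}\rangle+\zeta\big).$$

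Each supremum is at most

$$|S_j(0)|+\sum_\pm\sup_\Delta\Big\{\pm\big(S_j(\Delta)-S_j(0)\big)-\frac\kappa\varepsilon\|\Delta\|^2\Big\},$$

because both suprema in the sum are nonnegative. We have $\mathbb E|S_j(0)|\le2K\alpha/\sqrt n$. By (A.14), each of the other two terms has expectation at most

$$\mathbb E\sup_\Delta\Big\{\frac{2K\alpha}n\Big\langle\Delta,\sum_i\epsilon_ix^{(i)}\Big\rangle-\frac\kappa\varepsilon\|\Delta\|^2\Big\}=\frac{K^2\alpha^2\varepsilon\,\mathbb E\|x\|^2}{\kappa n}\le\frac{C\varepsilon\alpha^2\beta}{n}.$$

Thus $\mathbb EZ(\omega^0)\le C\varepsilon$ for every $\omega^0$.

Let $\bar Z$ be the average of $Z(\omega^0)$ over i.i.d. $\omega_j^0\sim\mathcal N(0,\sigma^2I)$. It depends only on the sample, and $\bar Z\le C\varepsilon/\delta$ with probability at least $1-\delta$. For any $\nu$ with $\mathcal F(\nu)\le B$, the coupling of Lemma 7 gives $\mathbb E_\nu\mathrm{Gap}\le\bar Z+2B\varepsilon$. ∎

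### A.5 Proof of Theorem 3 and Corollary 4

Both results follow from one statement about moments.

**Proposition 11.** *Suppose Assumption 1 holds and the samples are i.i.d. For some $1\le\kappa\le D$, assume*

$$\mathbb E\|x\|^2\le KD,\qquad\mathbb E\|\hat{\mathbb E}xx^\top\|\le K\kappa,\qquad\mathbb E\ell(0,y)\le K .$$

*Let $f$ be a sum of at most $K$ terms $c_t\langle u_t,x\rangle^{q_t}$, with $|c_t|\le K$, $1\le q_t\le s$, and*

$$\|u_t\|\le K,\qquad\mathbb E\langle u_t,x\rangle^{2s}\le K,\qquad\mathbb E\max_i\langle u_t,x^{(i)}\rangle^2\le K\kappa .$$

*Run MFLA as in Theorem 2. If $n\ge\alpha^2\beta/\varepsilon^2=\kappa D^{s-1}\varepsilon^{-3s-4}$, then $\mathbb EJ_0(W^l)\le J_0(f)+C\varepsilon$ with probability at least $1-\delta$.*

**Proof.** By Markov's inequality, Assumption 2 and the condition $f\in\mathcal P_s$ hold with probability at least $1-\delta/3$, once $K$ is replaced by a larger constant. Since $|\bar\ell(f(x),y)|\le|f(x)|$, Chebyshev's inequality gives $|\mathrm{Gap}(f)|\le C/\sqrt n\le C\varepsilon$ with probability at least $1-\delta/3$.

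By Theorem 2, every iterate has bounded free energy. So Lemma 10, with failure probability $\delta/3$, applies to all iterates at once. Now take expectations over the algorithm in

$$J_0(W^l)-J_0(f)=\hat J_0(W^l)-\hat J_0(f)+\mathrm{Gap}(W^l)-\mathrm{Gap}(f),$$

and bound the first difference on the right by Theorem 2. ∎

To check the covariance condition, we use the following consequence of symmetrization and Rudelson's inequality [Rud99], applied in the span of the sample. For i.i.d. vectors $\Phi^{(i)}$ and $n\ge2$,

$$\mathbb E\|\hat{\mathbb E}\Phi\Phi^\top\|\le C\Big(\|\mathbb E\Phi\Phi^\top\|+\frac{\ln n}n\,\mathbb E\max_i\|\Phi^{(i)}\|^2\Big). \tag{A.15}$$

**Proof of Theorem 3.** Since $\|U\|_{\rm F}=1$, we have $1\le\|\Sigma\|/r_x^2\le d_{\rm eff}$, and hence $1\le\kappa\le D$. Assumption 3 gives

$$\mathbb E\|\tilde x\|^2=d_{\rm eff}+1,\qquad\mathbb E\max_i\|\tilde x^{(i)}\|^2\le Cd_{\rm eff}\ln n .$$

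As $n\ge D$, (A.15) yields $\mathbb E\|\hat{\mathbb E}\tilde x\tilde x^\top\|\le C\kappa$.

Powers of linear forms span the polynomials on $\mathbb R^k$. Fix a basis consisting of the constant and of powers $\langle\theta,\cdot\rangle^q$ with unit vectors $\theta$. This writes $g(Ux/r_x)$ as a sum of at most $C$ terms $c_t\langle u_t,\tilde x\rangle^{q_t}$ with $|c_t|\le C$. Here $u_t=(U^\top\theta_t,0)$, except for the constant term, which uses $u_0=(0,\dots,0,1)$.

Each $\langle u_t,\tilde x\rangle$ has subGaussian norm at most $C$. Its $2s$-th moment is therefore bounded, and its expected maximal square over the sample is at most $C\ln n\le C\kappa$. Proposition 11 gives (3.2). The bounds on $m$ and $N$ follow from (3.1), with the largest permitted step size. ∎

**Proof of Corollary 4.** Let $M=I+\mathbb E\Phi\Phi^\top$. Then $\|\bar\Phi\|\le\|\Phi\|$ and $\|\mathbb E\bar\Phi\bar\Phi^\top\|\le1$. Moreover,

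$$\langle u,\Phi\rangle=\langle M^{1/2}u,\bar\Phi\rangle,\qquad\|M^{1/2}u\|^2=\|u\|^2+\mathbb E\langle u,\Phi\rangle^2 .$$

So preconditioning preserves the conditions on $f$ in Proposition 11, up to constants. Part 1 follows from the preceding proof with $\kappa=\ln^2n$ and $D=d_{\rm eff}+\kappa$.

For part 2, put $\bar s=\lceil s/2\rceil$. For $0\le q\le\bar s$,

$$\langle u,\tilde x\rangle^q=\big\langle u^{\otimes q}\otimes u_0^{\otimes(\bar s-q)},\Phi\big\rangle .$$

Every power of degree at most $s$ is a product of two such linear forms in $\Phi$, and hence a difference of two squares of linear forms. These forms have bounded coefficient norm and bounded fourth moment. Their expected maximal square over the sample is at most $C\ln^{\bar s}n$. Also,

$$\mathbb E\|\Phi\|^2\le Cd_{\rm eff}^{\bar s},\qquad\mathbb E\max_i\|\Phi^{(i)}\|^2\le Cd_{\rm eff}^{\bar s}\ln^{\bar s}n .$$

Apply (A.15) and Proposition 11 to $\bar\Phi$, with degree two, $\kappa=\ln^{\bar s+1}n$ and $D=d_{\rm eff}^{\bar s}+\kappa$. The input dimension is $(d+1)^{\bar s}$, so the running time remains polynomial. ∎

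## B Proofs of Section 4

**Proof of Proposition 5.** The curvature bound implies $W_2^2(\bar\mu,\tau)\le2\mathcal H(\bar\mu|\tau)/(\varrho d)$ [OV00]. Write an optimal coupling as $(w,\exp_wY)$, where $w\sim\tau$ and $\mathbb E\|Y\|^2\le2\bar\Delta/(\varrho d)$. Let $X(w)=\mathbb E[Y\mid w]$. Jensen's inequality gives the bound on $\int\|X\|^2d\tau$.

Taylor's formula with integral remainder along the geodesic $t\mapsto\exp_w(tY)$ gives

$$\mathbb E_x\big|\hat y(x;\bar\mu)-f_X(x)\big|\le\frac H2\,\mathbb E\|Y\|^2\le\frac{H\bar\Delta}{\varrho d}\le\frac\varepsilon2 .$$

For the second claim, let $\chi_S$ be a parity of degree $s$, and let $X_S$ be the vector field obtained from its teacher. Since $\varepsilon\le1/2$,

$$\mathbb E[\chi_Sf_{X_S}]\ge1-\tfrac14-\tfrac\varepsilon2\ge\tfrac12 .$$

By Cauchy–Schwarz,

$$\frac14\le2\big(\mathbb E[\chi_S\,\hat y(x;\tau)]\big)^2+\frac{4\bar\Delta}{\varrho d}\int\big\|\mathbb E[\chi_S\nabla_w\Psi(x;w)]\big\|^2d\tau(w).$$

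The parities are orthonormal. Summing over $S$ and applying Bessel's inequality gives $\frac14\binom ds\le2K+4K\bar\Delta$. ∎
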